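# The Compact Shared Constraints for Which the Expected Residual of a Stochastic Quasivariational Inequality Can Be Convex under All Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the convexity and differentiability of the expected regularized gap function extend beyond moving sets. We study the quasivariational inequalities of games whose players share a compact convex constraint set $X$ with nonempty interior. We first treat polytopes with scalar strategies, a smooth mapping, and additive integrable noise of full support. There the expected residual is differentiable exactly when the constraints are given by the incidence matrix of a forest. We then settle the convexity question for all $X$ and all strategy dimensions. Some integrable random mapping makes the expected residual convex under every constant shift if and only if, in suitable coordinates for each player, $X$ is a product of private sets and of simplices that each divide one resource among different players.

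## 1. Introduction

Quasivariational inequalities describe equilibria in which the choices open to one agent depend on what the others do. Their standard source is the generalized Nash equilibrium problem [1, 2]. Given a random mapping $F$ and a set-valued mapping $S$, the stochastic quasivariational inequality problem asks for $x^*\in S(x^*)$ with

$$\langle F(x^*,\omega),y-x^*\rangle\ge 0,\qquad \forall y\in S(x^*),\ \text{a.s.}\tag{1.1}$$

Such a point seldom exists. The expected residual minimization method of Chen and Fukushima [3], carried over to variational inequalities by Luo and Lin [4], minimizes the mean of a residual instead. With the regularized gap function [5, 6], the objective is

$$\Theta_q(x)=\mathbb E\max_{y\in S(x)}\Big\{-\langle F(x,\omega)+q,\,y-x\rangle-\frac\alpha2\|y-x\|_G^2\Big\},\tag{1.2}$$

where $\alpha>0$, $G$ is symmetric positive definite, and $\|v\|_G^2=\langle v,Gv\rangle$. The model itself is $\Theta_0$, and $q\in\mathbb R^n$ is a constant shift of the data.

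Agdeppa, Yamashita, and Fukushima [7] obtained convex models for affine variational inequalities; see [8, 9] for other convex models on fixed sets. Ma and Huang [10] treated $F=M(\omega)x+Q(\omega)$ and moving sets $S(x)=S+Nx$. They proved that the expected residual is differentiable, and that it is convex for small $\alpha$ when $M(\omega)^T(I-N)$ is uniformly positive definite. This condition does not involve $Q$, so it makes every $\Theta_q$ convex.

Differentiability for moving sets also appears in Dietrich [11]. Harms, Kanzow, and Stein [12] extended it to generalized moving sets and studied the points where it fails in general. For games, the related reformulations are known to be nonsmooth in general [13] and, under suitable conditions, to be differences of convex functions [14]. We know of no earlier work that determines which shared constraints allow convexity or differentiability.

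In this paper, $p$ players share a convex body $X\subset\mathbb R^n$, that is, a compact convex set with nonempty interior. Thus

$$S(x)=\prod_{i=1}^p\{y_i:(y_i,x_{-i})\in X\},\tag{1.3}$$

and the feasible set $\{x:x\in S(x)\}$ is $X$. Our main result, Theorem 5.4, says that there are $F,\alpha,G$ making every $\Theta_q$ convex if and only if

$$X=K_1\times\dots\times K_p\times\Delta_{m_1}\times\dots\times\Delta_{m_r},\qquad \Delta_m=\Big\{t\in\mathbb R^m_+:\sum_k t_k\le1\Big\},\tag{1.4}$$

after an invertible affine change of each player's own variables. Here $K_i$ is a convex body in some (possibly none) of the coordinates of player $i$. The $m\ge2$ coordinates of each simplex belong to $m$ different players, and $r=0$ is allowed. We call such an $X$ a *budget set*.

So, among compact shared constraints, the convexity theorem of [10] has a counterpart for budget sets and for no other set. The necessity requires no continuity or monotonicity of $F$ and no regularity of the boundary of $X$.

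Section 2 collects the geometric tools. Section 3 relates differentiability to a property that we call affine sections. Section 4 shows that this property forces every shared constraint to be a linear packing inequality, and classifies the scalar case. Section 5 proves the main theorem.

## 2. Preliminaries

Write $\mathbb R^n=V_1\oplus\dots\oplus V_p$ for the players' coordinate subspaces, and $x_i$ for the component of $x$ in $V_i$. For $x\in X$, put

$$X_i(x)=X\cap(x+V_i),\quad R(x)=S(x)-x=\sum_i\big(X_i(x)-x\big),\quad g(x,c)=\max_{v\in R(x)}\langle c,v\rangle .\tag{2.1}$$

The sets $R(x)$ are uniformly bounded, and $g(\cdot,c)$ is concave. We always assume that $\mathbb E\|F(x,\omega)\|<\infty$ for each $x\in X$, and we write $\bar F=\mathbb EF$.

A substitution $x=Tx'+b$, with $T$ invertible and block diagonal, preserves the form of (1.2). It replaces $F,q,G$ by $T^TF,T^Tq,T^TGT$. We may therefore change each player's coordinates freely.

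Faces are understood to be nonempty. We use the elementary properties of faces and relative interiors from [15, Sections 6 and 18], and write $\operatorname{lin}K=\operatorname{span}(K-K)$. An affine map $K\to Z$ *preserves faces* if it sends every face of $K$ onto a face of $Z$.

Let $B$ be compact, let $B^a$ be the set of maximizers of $\langle a,\cdot\rangle$ on $B$, and let $\varphi$ be continuous. Then

$$\max_{B^a}\varphi=\lim_{\lambda\to\infty}\Big[\max_B\big(\varphi+\lambda\langle a,\cdot\rangle\big)-\lambda\max_B\langle a,\cdot\rangle\Big].\tag{2.2}$$

An *essential constraint* is a nonconstant affine function $s\ge0$ on $X$ that vanishes at a boundary point $\bar x$ where $X$ has only one supporting hyperplane. Every affine function that is nonnegative on $X$ and vanishes at $\bar x$ is then a multiple of $s$. The set $X$ is the intersection of the half-spaces $\{s\ge0\}$ over its essential constraints [15, Theorem 18.8]. Let $J(s)$ be the set of players on whose variables $s$ depends. We call $s$ *shared* if $|J(s)|\ge2$.

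*Definition 2.1.* Let $K$ be a compact convex set and $W$ a subspace. For $x\in K$ and affine $\phi$, put
$$K_W(x)=K\cap(x+W),\qquad D_W\phi(x)=\max_{K_W(x)}\phi .$$
We call $K$ *$W$-affine* if every $D_W\phi$ is affine on $K$. By comparing support functions, this is equivalent to

$$K_W\big(tx+(1-t)x'\big)=tK_W(x)+(1-t)K_W(x'),\qquad x,x'\in K,\ 0<t<1.\tag{2.3}$$

We say that $X$ has *affine sections* if it is $V_i$-affine for every $i$. Equivalently, $g(\cdot,c)$ is affine for every $c$.

**Lemma 2.2.** *Let $K$ be a compact convex set.*

(i) *If $K$ is $W$-affine, so is every face of $K$.*

(ii) *If $K$ is $W$-affine and $\eta:K\to Z$ is an affine surjection whose fibers are the sets $K_W(x)$, then $\eta$ preserves faces.*

(iii) *If $K$ is $W_j$-affine for subspaces $W_1,\dots,W_k\subset\operatorname{lin}K$, then it is $W$-affine for $W=\sum_jW_j$, and $D_W\phi=\lim_{m\to\infty}(D_{W_1}\cdots D_{W_k})^m\phi$.*

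*Proof.* Let $\Gamma$ be a face and let $y\in\Gamma\cap K_W(tx+(1-t)x')$. By (2.3), $y=tz+(1-t)z'$ with $z\in K_W(x)$ and $z'\in K_W(x')$. Both $z$ and $z'$ lie in $\Gamma$. Taking $x,x'\in\Gamma$ gives the nontrivial inclusion in (2.3) for $\Gamma$, which proves (i). Taking $x,x'\in K$ gives $\eta(x),\eta(x')\in\eta(\Gamma)$, which proves (ii).

For (iii), apply the operators $D_{W_j}$ cyclically to $\phi$. This produces a nondecreasing sequence of affine functions bounded above by $D_W\phi$. Its limit $\psi$ is affine and satisfies $\phi\le\psi\le D_W\phi$. For each $j$, infinitely many terms are constant along $W_j$, and hence so is $\psi$. Since $W_j\subset\operatorname{lin}K$, the linear part of $\psi$ vanishes on each $W_j$, and thus on $W$. Therefore $\psi=D_W\psi\ge D_W\phi$. □

The next lemma is a rigidity property of maps that preserve faces.

**Lemma 2.3.** *Let $\eta:K\to Z$ be an affine surjection of compact convex sets that preserves faces.*

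(i) *If $z\in\operatorname{ri}Z$ and $y$ is an extreme point of $\eta^{-1}(z)$, then $y$ lies in a face that $\eta$ maps bijectively onto $Z$.*

(ii) *There are $y^*\in\operatorname{ri}K$ and $\varepsilon>0$ such that $\eta'(y^*)=\eta(y^*)$ for every affine map $\eta':K\to Z$ that preserves faces and satisfies $\max_K\|\eta'-\eta\|<\varepsilon$.*

*Proof.* (i) Let $\Gamma$ be the face with $y\in\operatorname{ri}\Gamma$. Its image is a face containing $z$, so it equals $Z$. If the linear part of $\eta$ vanished at a nonzero $v\in\operatorname{lin}\Gamma$, then $y\pm tv\in\eta^{-1}(z)$ for small $t$. This is impossible because $y$ is extreme.

(ii) Let $z^*$ be the centroid of $Z$, and choose $y^*\in\operatorname{ri}K$ with $\eta(y^*)=z^*$. Write $y^*$ as a convex combination of finitely many extreme points $y^j$ of $\eta^{-1}(z^*)$, and let $\Gamma_j$ be the faces given by (i). Affine bijections preserve centroids, so $y^j$ is the centroid of $\Gamma_j$.

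For small $\varepsilon$, the map $\eta'$ is injective on every $\Gamma_j$. Then $\eta'(\Gamma_j)$ is a face of $Z$ of full dimension, so it equals $Z$. Hence $\eta'(y^j)=z^*$ for all $j$, and $\eta'(y^*)=z^*$. □

## 3. Differentiability of Function $\Theta_q$

At boundary points, derivatives are taken relative to $X$.

**Theorem 3.1.** *Let $F(x,\omega)=F_0(x)+Q(\omega)$, where $F_0$ is continuously differentiable near $X$ and $Q$ is integrable.*

(i) *If $X$ has affine sections, then every $\Theta_q$ is continuously differentiable on $X$.*

(ii) *Suppose that $X$ is a polytope and that the support of $Q$ is $\mathbb R^n$. If $\Theta_0$ is differentiable on $\operatorname{int}X$, or convex on $X$, then $X$ has affine sections.*

*Proof.* Put $w=F_0(x)+Q+q$, and let $f(x,\omega)$ be the maximum in (1.2). For $v\in R(x)$ and any $c$,

$$-\langle w,v\rangle-\frac\alpha2\|v\|_G^2\le g(x,c)+\frac1{2\alpha}\|w+c\|_{G^{-1}}^2=:\Lambda(x,c).\tag{3.1}$$

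Equality holds exactly when $\langle c,v\rangle=g(x,c)$ and $w+c=-\alpha Gv$. By its optimality condition, the maximizer $v(x)$ of the left side satisfies both with $c(x)=-w-\alpha Gv(x)$. Thus $f=\min_c\Lambda(x,c)$, and $c(x)$ is the unique minimizer.

(i) Interpolation at $n+1$ affinely independent points of $X$ gives $g(x,c)=b(c)+\langle\gamma(c),x\rangle$, with $b$ and $\gamma$ Lipschitz. For fixed $\omega$, the minimizer $c(x)$ is bounded and unique, hence continuous in $x$. Moreover,

$$\Lambda(x',c(x'))-\Lambda(x,c(x'))\le f(x',\omega)-f(x,\omega)\le\Lambda(x',c(x))-\Lambda(x,c(x)).$$

Since $\nabla_x\Lambda$ is jointly continuous, $f$ has the continuous gradient $\gamma(c(x))-F_0'(x)^Tv(x)$. Its norm is at most a constant times $1+\|Q\|$. Dominated convergence gives (i).

(ii) Suppose that some $g(\cdot,c_0)$ is not affine. It is a minimum of finitely many affine functions, so it has a kink at some $x\in\operatorname{int}X$ along some direction $h$.

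The set $\{(t,v):x+th\in X,\ v\in R(x+th)\}$ is a polytope. For every $c$, the breakpoints of $t\mapsto g(x+th,c)$ are among the $t$-coordinates of its vertices. Hence there is $t_0>0$, independent of $c$, such that

$$2g(x,c)-g(x+th,c)-g(x-th,c)=t\kappa(c),\qquad 0\le t\le t_0,$$

where $\kappa\ge0$ is Lipschitz and $\kappa(c_0)>0$.

At this $x$, the minimizer in (3.1) is a continuous function of $w$. It equals $c_0$ when $w=-c_0-\alpha Gv_0$, where $v_0$ maximizes $\langle c_0,\cdot\rangle$ on $R(x)$. Since $Q$ has full support, $\mathbb E\kappa(c(x))>0$.

Now use $c(x)$ in (3.1) at the points $x\pm th$. The vector $w+c(x)=-\alpha Gv(x)$ is bounded uniformly in $\omega$, and $F_0(x+th)+F_0(x-th)-2F_0(x)=o(t)$. Therefore

$$\Theta_0(x+th)+\Theta_0(x-th)-2\Theta_0(x)\le-t\,\mathbb E\kappa(c(x))+o(t).$$

So $\Theta_0$ is neither convex nor differentiable at $x$. □

## 4. Properties of Sets with Affine Sections

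**Lemma 4.1.** *Let $X$ have affine sections, let $s$ be an essential constraint, and let $i\in J(s)$. Then $s$ has a zero on every section $X_i(x)$.*

*Proof.* The function $x\mapsto\min_{X_i(x)}s$ is affine and nonnegative, and it vanishes at $\bar x$. It is therefore a multiple of $s$. Unlike $s$, it does not depend on $x_i$, so it is zero. □

The next theorem rules out every curved coupling between the players.

**Theorem 4.2.** *Let $X$ have affine sections, and let $s$ be a shared essential constraint with $J=J(s)$. Then $\Phi=\{x\in X:s(x)=0\}$ has dimension $n-1$. After multiplication by a positive constant,*

$$s=1-\sum_{i\in J}u_i,\tag{4.1}$$

*where $u_i$ is a nonconstant affine function of $x_i$ alone that equals $0$ or $1$ at every extreme point of $X$.*

*Proof.* Translate so that $\bar x=0$. Let $L=\operatorname{lin}\Phi$, and let $\tau$ be the orthogonal projection onto $L^\perp$. Fix $i\in J$. Let $\pi$ and $\pi'$ be the coordinate projections onto $W=V_i$ and $W'=\sum_{j\ne i}V_j$, and put $P=\pi X$ and $P'=\pi'X$.

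*Step 1: four maps that preserve faces.* By Lemma 2.2(iii), $X$ is $W'$-affine as well as $W$-affine. So $\pi:X\to P$ and $\pi':X\to P'$ preserve faces.

Lemma 4.1, applied to $i$ and to another member of $J$, gives $\pi'\Phi=P'$ and $\pi\Phi=P$. Since $\tau\pi x=-\tau\pi'x$ on $\Phi$, we may define

$$Z=\tau(P)=-\tau(P').$$

Two points of $\Phi$ have the same image under $\tau\pi$ exactly when their difference lies in $(L\cap W)+(L\cap W')$. By Lemma 2.2(i), $\Phi$ is both $(L\cap W)$-affine and $(L\cap W')$-affine. Parts (iii) and (ii) of that lemma then show that $\tau\pi:\Phi\to Z$ preserves faces.

Every face of $P$ or of $P'$ is the projection of its preimage in $\Phi$, and this preimage is a face of $\Phi$. Consequently $\tau:P\to Z$ and $\eta:=-\tau:P'\to Z$ preserve faces.

*Step 2: a linear bound on one section.* Take $y^*$ and $\varepsilon$ from Lemma 2.3(ii) for $\eta$, and put $C=X\cap(y^*+W)$. We claim that, for some $\lambda$,

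$$\|\tau x\|\le\lambda s(x),\qquad\forall x\in C.\tag{4.2}$$

Let $\xi$ be an extreme point of $C$. Lemma 2.3(i), applied to $\pi'$, gives an affine bijection $\chi$ from $P'$ onto a face of $X$, with $\pi'\chi=\mathrm{id}$ and $\chi(y^*)=\xi$. The map $\eta'=\tau\pi\chi:P'\to Z$ preserves faces by Step 1, and

$$\eta'-\eta=\tau\chi .$$

The affine function $s\circ\chi$ is nonnegative on $P'$, and $y^*\in\operatorname{ri}P'$. Hence $\max_{P'}s\circ\chi\le\kappa_0s(\xi)$, where $\kappa_0$ depends only on $P'$ and $y^*$. By compactness, $\|\tau x\|$ is uniformly small at the points of $X$ where $s$ is small.

There is therefore $\delta>0$, independent of $\xi$, such that $s(\xi)<\delta$ implies $\max_{P'}\|\eta'-\eta\|<\varepsilon$. In that case Lemma 2.3(ii) gives $\tau\xi=0$. So (4.2) holds at every extreme point of $C$ with $\lambda=\delta^{-1}\max_X\|\tau x\|$. By convexity, it holds on $C$.

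*Step 3: the dimension of $\Phi$.* Let $c\in L^\perp$ be a unit vector, and put $\phi=\langle c,\cdot\rangle-\lambda s$. Since $\phi=0$ on $\Phi$, Lemma 4.1 gives $D_W\phi\ge0$ on $X$. By (4.2), $D_W\phi\le0$ on $C$, and $C$ meets $\operatorname{int}X$.

A nonnegative affine function with an interior zero vanishes identically, so $D_W\phi=0$. Thus $-\phi\ge0$ on $X$, and $\phi(\bar x)=0$. It follows that $\phi$ is a multiple of $s$, so $c$ is parallel to $\nabla s$. Hence $\dim L=n-1$.

*Step 4: the normalization.* Now $Z$ is a nondegenerate segment, and $\tau\pi$ sends the extreme points of $X$ to its two endpoints. This holds for each $i\in J$. We can therefore write $s=\beta-\sum_{i\in J}u_i$, where $u_i$ is affine in $x_i$ and takes exactly two values, $0$ and $\ell_i>0$, at the extreme points.

Choose an extreme point $x$ with $s(x)>0$. For $i\in J$, the section $X_i(x)$ is a face, being the preimage of the extreme point $\pi'x$. It meets $\Phi$, so $X_i(x)\cap\Phi$ contains an extreme point $x'$ of $X$. Then

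$$u_i(x')-u_i(x)=s(x)>0,$$

which forces $u_i(x)=0$ and $\ell_i=s(x)$. As this holds for all $i\in J$, we also have $\beta=s(x)$. Division by $\beta$ gives (4.1). □

**Theorem 4.3.** *Let $\dim V_i=1$ for all $i$. Then $X$ has affine sections if and only if, after a rescaling of the variables,*

$$X=\{x:b+Bx\ge0\},\tag{4.3}$$

*where $B$ is the node–arc incidence matrix of a directed forest.*

*In particular, let $X$ be a polytope, and let $F$ be as in Theorem 3.1 with $Q$ of full support. Then $\Theta_0$ is differentiable on $\operatorname{int}X$ if and only if (4.3) holds.*

*Proof.* Suppose that $X$ has affine sections, and let $e_i$ be the $i$th unit vector. By Lemma 4.1, an essential constraint with $\partial_is<0$ equals $|\partial_is|\,g(\cdot,e_i)$. It is thus unique up to scaling, and the same holds for $\partial_is>0$. Both kinds exist because $X$ is bounded. Hence $X=\{b+Bx\ge0\}$, where each column of $B$ has exactly one positive and one negative entry.

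By boundedness, $Bv\ge0$ implies $v=0$. So $B$ has full column rank, and Stiemke's theorem of the alternative gives a vector $\lambda$ with positive entries and $\lambda^TB=0$. Scale the rows by $\lambda$, so that all column sums vanish, and then scale the columns. The result is an incidence matrix. Its columns are independent, so its graph is a forest.

Conversely, under (4.3) we have $X_i(x)-x=[-s_k(x),s_l(x)]e_i$, where $s_k$ and $s_l$ are the two rows of $b+Bx$ that contain $x_i$. So $X$ has affine sections. The last assertion follows from Theorem 3.1. □

*Remark 4.4.* For polytopes, affine sections mean that each projection along $V_i$ has a single chamber, in the language of fiber polytopes [16]. With vector strategies there are further examples, such as the root polytopes of connected bipartite graphs [17]. We do not classify these, and Section 5 needs only Theorem 4.2.

## 5. Convexity of Function $\Theta_q$

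For an affine map $d:X\to\mathbb R^n$, put

$$H_d(x)=-\langle\bar F(x),d(x)\rangle-\frac\alpha2\|d(x)\|_G^2 .$$

For fixed $x,x'\in X$, define

$$\Psi(d):=H_d(x)+H_d(x')-2H_d\Big(\frac{x+x'}2\Big)=\ell(d)-\frac\alpha4\|d(x)-d(x')\|_G^2,\tag{5.1}$$

where $\ell$ is linear in $d$. Let $\mathcal C$ be the set of $c$ such that $\langle c,\cdot\rangle$ has a unique maximizer $d_c(x)$ on $R(x)$ for every $x\in X$.

**Lemma 5.1.** *Suppose that every $\Theta_q$ is convex on $X$. Then:*

(i) *$X$ has affine sections.*

(ii) *For $c\in\mathcal C$, the map $d_c$ is affine and $H_{d_c}$ is convex.*

(iii) *There is a compact convex set $\mathcal D$ of affine maps such that $R(x)=\{d(x):d\in\mathcal D\}$ for all $x\in X$, and $\Psi\ge0$ on $\mathcal D$ for all $x,x'\in X$.*

*Proof.* As $\lambda\to\infty$, $\lambda^{-1}\Theta_{-\lambda c}$ converges pointwise to $g(\cdot,c)$. This concave function is therefore also convex, which proves (i).

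For $c\in\mathcal C$, we have $d_c(x)=\nabla_cg(x,c)$, which is affine in $x$ by (i). By (2.2) and dominated convergence,

$$H_{d_c}=\lim_{\lambda\to\infty}\big[\Theta_{-\lambda c}-\lambda g(\cdot,c)\big].$$

The right side is a limit of convex functions, which proves (ii).

By (i), each $g(x,\cdot)$ is a linear combination of the functions $g(x^k,\cdot)$ at $n+1$ fixed affinely independent points $x^k\in X$. For almost every $c$, these convex functions are all differentiable at $c$. Hence $\mathcal C$ is dense.

Let $\mathcal D$ be the closed convex hull of the bounded family $\{d_c:c\in\mathcal C\}$. The set $\{d(x):d\in\mathcal D\}$ is a compact convex subset of $R(x)$ with the same support function on $\mathcal C$, so it equals $R(x)$. Finally, $\Psi$ is continuous and concave in $d$, and it is nonnegative at each $d_c$. It is therefore nonnegative on $\mathcal D$. □

Now let $X$ have affine sections, and fix a shared essential constraint in the form (4.1). Put $a=-\nabla s$, so that $a_i=\nabla u_i$ for $i\in J$. Define

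$$X^j=\{x\in X:u_j(x)=1\}\quad(j\in J),\qquad X^0=\{x\in X:u_i(x)=0\ \ \forall i\in J\}.$$

These are nonempty faces, and together they contain all extreme points of $X$. The face $X^j$ consists of the maximizers of $\langle a_j,\cdot\rangle$ on $X$. On it, $s=0$ and $u_i=0$ for $i\ne j$.

**Lemma 5.2.** *If every $\Theta_q$ is convex on $X$, then the sets $X^j$, $j\in J$, are translates of one another.*

*Proof.* Let $R^a(x)$ be the set of maximizers of $\langle a,\cdot\rangle$ on $R(x)$. Let $\mathcal D^a$ be the compact convex set of those $d\in\mathcal D$ with $\langle a,d(\cdot)\rangle=g(\cdot,a)$ on $X$. We first show that

$$R^a(x)=\{d(x):d\in\mathcal D^a\},\qquad\forall x\in X.\tag{5.2}$$

For $d\in\mathcal D$, the affine function $g(\cdot,a)-\langle a,d(\cdot)\rangle$ is nonnegative. If it vanishes at an interior point, it vanishes identically. This proves (5.2) on $\operatorname{int}X$. The support function of the left side is affine in $x$ by (2.2), and that of the right side is continuous in $x$. So (5.2) extends to $X$.

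Put $L_i=V_i\cap a^\perp$ for $i=1,\dots,p$, and $L^0=\sum_iL_i$. By Theorem 4.2, $L_i\subset\operatorname{lin}\Phi$, and by Lemma 2.2(i), $\Phi$ is $L_i$-affine. For $x\in\Phi$, every $v\in X_i(x)-x$ satisfies $\langle a,v\rangle\le0$, with equality exactly when $x+v\in\Phi$. Hence

$$R^a(x)=\sum_i\big(\Phi_{L_i}(x)-x\big),\qquad\forall x\in\Phi .\tag{5.3}$$

Also $\Phi_{L^0}(x)=X^j$ for $x\in X^j$.

Choose $d^*\in\operatorname{ri}\mathcal D^a$. For $x\in X^j$, (5.3) shows that $x+d^*(x)/p$ is an average of $p$ points of $X^j$. By Brouwer's fixed point theorem, there is $x^j\in X^j$ with $d^*(x^j)=0$.

Apply (5.1) to $x^j$ and $x^k$, where $j,k\in J$. The map $d^*$ vanishes at both points and at their midpoint, so $\ell(d^*)=0$. For $d\in\mathcal D^a$ and small $t>0$, the maps $d^\pm=d^*\pm t(d-d^*)$ lie in $\mathcal D^a$. Therefore

$$0\le\Psi(d^+)+\Psi(d^-)=-\frac{\alpha t^2}2\|d(x^j)-d(x^k)\|_G^2 .$$

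So $d(x^j)=d(x^k)$ for every $d\in\mathcal D^a$. With $h=x^k-x^j$, (5.2) and (5.3) give

$$\Phi_{L_i}(x^k)=\Phi_{L_i}(x^j)+h,\qquad i=1,\dots,p.$$

It follows that each operator $D_{L_i}$ of the set $\Phi$ leaves the difference $\phi(x^k)-\phi(x^j)$ unchanged, for every affine $\phi$. By Lemma 2.2(iii), so does $D_{L^0}$. For $\phi=\langle c,\cdot\rangle$, this says that

$$\max_{X^k}\langle c,\cdot\rangle-\max_{X^j}\langle c,\cdot\rangle=\langle c,h\rangle .$$

Since $c$ is arbitrary, $X^k=X^j+h$. □

**Lemma 5.3.** *Let $X$ have affine sections, and suppose that the sets $X^j$, $j\in J$, are translates of one another. Then there are $v_j\in V_j$ with $\langle a_j,v_j\rangle=1$ and*

$$X=X^0+\operatorname{conv}\big(\{0\}\cup\{v_j:j\in J\}\big).\tag{5.4}$$

*Proof.* Let $\sigma_0$ and $\sigma_j$ be the support functions of $X^0$ and $X^j$. Fix distinct $j,k\in J$, and define

$$\psi_c(x)=\max_{X_j(x)}\langle c,\cdot\rangle-\max_{X_j(x)\cap\Phi}\langle c,\cdot\rangle .$$

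By Lemma 4.1, $X_j(x)\cap\Phi$ is the set of maximizers of $\langle a,\cdot\rangle$ on $X_j(x)$. So $\psi_c$ is affine by (2.2). It depends on $c$ only through $c_j$.

For $x\in X^k$, we have $X_j(x)\subset X^k\subset\Phi$, and hence $\psi_c(x)=0$. Since $X^j$ is a translate of $X^k$, the function $\psi_c$ is constant on $X^j$. Call this constant $\rho(c_j)$.

The face $Y=\{x\in X:u_i(x)=0\ \forall i\in J\setminus\{j\}\}$ equals $\operatorname{conv}(X^0\cup X^j)$, and $Y\cap\Phi=X^j$. By Lemma 4.1, $Y$ is the union of the sections $X_j(x)$ with $x\in X^j$. Maximizing over these sections gives

$$\max\{\sigma_0(c)-\sigma_j(c),\,0\}=\rho(c_j).$$

Replacing $c$ by $c-\lambda a_j$ increases $\sigma_0-\sigma_j$ by $\lambda$. Hence

$$\sigma_0(c)-\sigma_j(c)=\lim_{\lambda\to\infty}\big[\rho(c_j-\lambda a_j)-\lambda\big],$$

which depends only on $c_j$. In the same way, $\sigma_0-\sigma_k$ depends only on $c_k$, so it vanishes on $V_j$. Writing $X^j=X^k+h$, we obtain

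$$\sigma_j(c)-\sigma_0(c)=\sigma_j(c_j)-\sigma_0(c_j)=\sigma_j(c_j)-\sigma_k(c_j)=\langle c,h_j\rangle .$$

Thus $X^j=X^0+v_j$ with $v_j=h_j\in V_j$. Comparing the values of $u_j$ gives $\langle a_j,v_j\rangle=1$. Since $X$ is the convex hull of $X^0$ and the sets $X^j$, (5.4) follows. □

**Theorem 5.4.** *Let $X$ be a convex body and let $S$ be given by (1.3). The following statements are equivalent.*

(a) *There are $\alpha$, $G$, and a random mapping $F$, integrable at each point of $X$, such that $\Theta_q$ is convex on $X$ for every $q\in\mathbb R^n$.*

(b) *$X$ is a budget set.*

(c) *There is a symmetric positive-definite matrix $M$ with the following property. For every $G$ and all sufficiently small $\alpha$, the mapping $F=Mx+Q(\omega)$ makes $\Theta_q$ convex and continuously differentiable on $X$, for all $q$ and all integrable $Q$.*

*Proof.* It is clear that (c) implies (a).

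*(a) implies (b).* By Lemmas 5.1 and 5.2, $X$ has the following property:

(T) $X$ has affine sections, and for every shared essential constraint the sets $X^j$, $j\in J$, are translates of one another.

We show by induction on $n$ that (T) implies (b), allowing blocks of dimension zero. If no essential constraint is shared, then $X=K_1\times\dots\times K_p$.

Otherwise, apply Lemma 5.3 to a shared constraint. We have $V_j=L_j\oplus\mathbb Rv_j$ for $j\in J$, and $V_i=L_i$ for $i\notin J$. In the corresponding coordinates, after a translation, (5.4) reads $X=X'\times\Delta_{|J|}$. Here $X'$ is a convex body in $L_1\oplus\dots\oplus L_p$.

The sections of $X$ are products of sections of the two factors, so $X'$ has affine sections. A shared essential constraint of $X'$ is also one of $X$: pair its point $\bar x$ with an interior point of the simplex. Its faces in $X$ are $(X')^j\times\Delta_{|J|}$, so the sets $(X')^j$ are translates of one another. Thus $X'$ satisfies (T), and the induction hypothesis applies.

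*(b) implies (c).* Work in the coordinates (1.4). Let $M$ be block diagonal with respect to the factors, equal to $I$ on each $K_i$ and to $I+\mathbf 1\mathbf 1^T$ on each simplex. Let $\alpha G\preceq2I$.

The set $R(x)$ is a product of translates of the $K_i$ and, for each simplex with coordinates $t$, of the intervals $[-t_k,\,1-\sum_lt_l]$. In particular, $X$ has affine sections, and Theorem 3.1(i) gives continuous differentiability.

Moreover, $R(x)$ is the set of values $d(x)$ of the following affine maps. On the coordinates $x'$ of $K_i$, take $y-x'$ with $y\in K_i$. On the coordinate $t_k$ of a simplex, take
$$\theta_k\Big(1-\sum_lt_l\Big)-(1-\theta_k)t_k,\qquad\theta_k\in[0,1].$$
It suffices to show that $-\langle Mx+Q+q,d(x)\rangle-\frac\alpha2\|d(x)\|_G^2$ is convex for each such $d$.

Let $-z$ be the value at $h$ of the linear part of $d$. The quadratic part of the above function at $h$ is at least $\langle Mh,z\rangle-\|z\|^2$, which is a sum over the factors. On $K_i$ we have $z=h$, and the contribution is zero. On a simplex, put $\bar h=\sum_kh_k$. Then $z_k$ lies between $h_k$ and $\bar h$, and the contribution is

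$$\sum_k\big[(h_k+\bar h)z_k-z_k^2\big]=\bar h^2+\sum_k(z_k-h_k)(\bar h-z_k)\ge0 .$$

Maxima and expectations preserve convexity, which proves (c). □

Even on a budget set, coupling restricts the data severely.

**Corollary 5.5.** *Let $X$ have the form (1.4), and let $F=M(\omega)x+Q(\omega)$ with $M$ and $Q$ integrable. If every $\Theta_q$ is convex, then $e_i-e_j$ is an eigenvector of $\bar M=\mathbb EM$ for any two distinct coordinates $i,j$ of the same simplex. In particular, if $X=\Delta_n$ with $n\ge2$ scalar players, then $\bar M=\mu I+b\mathbf 1^T$ for some $\mu\in\mathbb R$ and $b\in\mathbb R^n$.*

*Proof.* Let $c$ equal $1$ at $i$ and $j$, and $-1$ at all other simplex coordinates. On each private factor, let it be a direction with a unique maximizer. Then $c\in\mathcal C$. The linear part of $d_c$ is $-A$, where $(Ah)_i=(Ah)_j$ is the sum of the coordinates of $h$ in that simplex, and $(Ah)_k=h_k$ for all other $k$.

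By Lemma 5.1(ii), the quadratic form $\langle\bar Mh,Ah\rangle$ is nonnegative. At $h=e_i-e_j$ we have $Ah=0$, so the form attains its minimum there, and its gradient $A^T\bar Mh$ vanishes. The range of $A$ is $h^\perp$, so $\bar Mh$ is a multiple of $h$.

For $\Delta_n$, the identity $(e_i-e_j)+(e_j-e_k)=e_i-e_k$ shows that all these eigenvalues equal one number $\mu$. Thus $\bar M-\mu I$ vanishes on $\mathbf 1^\perp$. □

*Remark 5.6.* The positive-definiteness condition of [10, Theorem 4.2] is stable under small perturbations of the matrix. By Theorem 5.4 and Corollary 5.5, no condition satisfied by a nonempty open set of matrices can make every $\Theta_q$ convex, unless $X$ is a product of private sets. The matrix $I+\mathbf 1\mathbf 1^T$ used above is that of a Cournot game with linear demand and linear costs. That game, with a single joint capacity, has a convex and differentiable model for $G=I$ and $\alpha\le2$.

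*Remark 5.7.* Individual capacities destroy this property. Consider scalar players and
$$X=\Big\{x:0\le x_i\le b_i,\ \sum_ix_i\le1\Big\},$$
where all $b_i>0$, $\sum_ib_i>1$, and $b_1<1$. Two different essential constraints bound $x_1$ from above, so the sections are not affine. Under the assumptions on $F$ and $Q$ in Theorem 3.1(ii), $\Theta_0$ is neither convex nor differentiable, whatever $F_0$, $\alpha$, and $G$ are.

The two classifications also differ from each other. The set $\{0\le x_1\le x_2\le x_3\le1\}$ has the form (4.3). It is not a budget set, because the scalar $x_2$ occurs in two shared constraints.

*Remark 5.8.* Compactness cannot be dropped. For two players of equal dimension and any convex body $K$, the unbounded set $X=\{(x_1,x_2):x_1-x_2\in K\}$ gives the moving set $S(x)=K\times(-K)+(x_2,x_1)$. Take $F=x+Q$ and $G=I$. The Hessian computation of [10, Theorem 3.4] gives the quadratic part $(1-\alpha)\|h_1-h_2\|^2$. So every $\Theta_q$ is convex for $\alpha\le1$, even when $K$ is a ball and the coupling is curved.

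## References

[1] P. T. Harker, "Generalized Nash games and quasi-variational inequalities," *European Journal of Operational Research*, vol. 54, pp. 81–94, 1991.

[2] K. Kubota and M. Fukushima, "Gap function approach to the generalized Nash equilibrium problem," *Journal of Optimization Theory and Applications*, vol. 144, pp. 511–531, 2010.

[3] X. Chen and M. Fukushima, "Expected residual minimization method for stochastic linear complementarity problems," *Mathematics of Operations Research*, vol. 30, pp. 1022–1038, 2005.

[4] M. J. Luo and G. H. Lin, "Expected residual minimization method for stochastic variational inequality problems," *Journal of Optimization Theory and Applications*, vol. 140, pp. 103–116, 2009.

[5] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems," *Mathematical Programming*, vol. 53, pp. 99–110, 1992.

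[6] K. Taji, "On gap functions for quasi-variational inequalities," *Abstract and Applied Analysis*, vol. 2008, Article ID 531361, 2008.

[7] R. P. Agdeppa, N. Yamashita, and M. Fukushima, "Convex expected residual models for stochastic affine variational inequality problems and its application to the traffic equilibrium problem," *Pacific Journal of Optimization*, vol. 6, pp. 3–19, 2010.

[8] X. Chen, R. J.-B. Wets, and Y. Zhang, "Stochastic variational inequalities: residual minimization smoothing sample average approximations," *SIAM Journal on Optimization*, vol. 22, pp. 649–673, 2012.

[9] A. Hori, Y. Yamakawa, and N. Yamashita, "Distributionally robust expected residual minimization for stochastic variational inequality problems," arXiv:2111.07500.

[10] H.-Q. Ma and N.-J. Huang, "Expected residual minimization method for a class of stochastic quasivariational inequality problems," *Journal of Applied Mathematics*, vol. 2012, Article ID 816528, 2012.

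[11] H. Dietrich, "Optimal control problems for certain quasivariational inequalities," *Optimization*, vol. 49, pp. 67–93, 2001.

[12] N. Harms, C. Kanzow, and O. Stein, "Smoothness properties of a regularized gap function for quasi-variational inequalities," *Optimization Methods and Software*, vol. 29, pp. 720–750, 2014.

[13] A. Dreves and C. Kanzow, "Nonsmooth optimization reformulations characterizing all solutions of jointly convex generalized Nash equilibrium problems," *Computational Optimization and Applications*, vol. 50, pp. 23–48, 2011.

[14] N. Harms, T. Hoheisel, and C. Kanzow, "On a smooth dual gap function for a class of player convex generalized Nash equilibrium problems," *Journal of Optimization Theory and Applications*, vol. 166, pp. 659–685, 2015.

[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, USA, 1970.

[16] L. J. Billera and B. Sturmfels, "Fiber polytopes," *Annals of Mathematics*, vol. 135, pp. 527–549, 1992.

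[17] A. Postnikov, "Permutohedra, associahedra, and beyond," *International Mathematics Research Notices*, vol. 2009, pp. 1026–1106, 2009.
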